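\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\ind}[1]{\mathbf{1}(#1)}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ev}{\mathsf{E}}
\newcommand{\Od}{\mathsf{O}}

\begin{document}
\title{Nearly optimal key length for two-universal hashing QKD\\ at low error rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much $\epsilon$ secure key an entanglement based QKD protocol with ideal devices can extract from $n$ qubit pairs, if it must tolerate any $r$ bit flips together with any $r$ phase flips. Ostrev's two-universal hashing protocol extracts about $n-2nh(r/n)-4\log(1/\epsilon)$ bits. The coefficient $4$ is reduced here to $1$, with the same security and acceptance guarantees. If a fixed small probability of aborting on tolerated errors is allowed, the entropy term can be reduced as well, and the optimum over all protocols is
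\[
n-nh(2r/n)-\log(1/\epsilon)\pm O\big((r^2/n+\log\log n)\log n\big),
\]
provided that $1\le r\le n/4$ and $2\le\log(1/\epsilon)\le(n-nh(2r/n))/3$. Like Ostrev's protocol, the new protocols use collective measurements and decode by exhaustive search.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

In entanglement based quantum key distribution, an adversary Eve hands $n$ qubits to Alice and $n$ qubits to Bob. They try to turn these into a shared secret key by local operations and authenticated public discussion. When entanglement is scarce, the relevant figure of merit is the key length at the available block size, which can be far below what the asymptotic rate suggests. The Micius satellite experiment \cite{yin} collected $3100$ sifted pairs, and the random sampling analysis of \cite{lim} obtains only a few secret bits from them.

Ostrev \cite{ostrev} showed that much of this loss disappears if errors are estimated by two-universal hashing. His protocol tolerates any $r$ bit flips together with any $r$ phase flips, and by \cite[Theorem 2]{ostrev} it outputs
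\begin{equation}\label{eq:old}
n-2\lceil nh(\delta)+2\log(1/\epsilon)+5\rceil
\end{equation}
bits at security level $\epsilon$. Throughout this paper, $\delta=r/n$, $h$ is the binary entropy, $\log$ is to base $2$, and $1\le r\le n/4$.

Formula \eqref{eq:old} charges $2nh(\delta)$ bits for robustness and $4\log(1/\epsilon)$ bits for security. How much of each charge is unavoidable?

\subsection{Contributions}

This paper lowers both charges. It also shows that the new ones are nearly optimal when the error rate is small.
\begin{enumerate}
\item Whenever \eqref{eq:old} is positive, $\lfloor n-2nh(\delta)-\log(1/\epsilon)-1\rfloor$ bits can be extracted. The security level and the two-sided estimate of the acceptance probability are those of \cite[Theorem 2]{ostrev}. See Corollary \ref{cor:lengths}(a).
\item Allow the protocol to abort on tolerated errors with probability $\eta>0$, and put $K=\lceil\log(1/\delta)\rceil$. Then
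\begin{equation}\label{eq:new}
n-nh(2\delta)-\log(1/\epsilon)-O\big(Kr^2/n+K\log(2K/\eta)\big)
\end{equation}
bits can be extracted, as long as this number is at least $\log(1/\epsilon)+2$. See Corollary \ref{cor:lengths}(d). Note that $2nh(\delta)-nh(2\delta)\ge 2r$.
\item For $\epsilon,\eta\le1/4$, every protocol that tolerates these errors and outputs a nonempty key has key length at most $n-nh(2\delta)-\log(1/\epsilon)+\log r+7$. See Theorem \ref{thm:converse}.
\end{enumerate}
Take $\eta$ fixed and $\epsilon$ in the range given in the abstract. The upper and lower bounds then differ by $O(\log n\log\log n)$ bits for all $r\le\sqrt n$. A variant of the protocol narrows the difference to $O(1+\log r)$ bits for $r\le n^{1/3}$.

For a numerical example, take $n=3100$, $\epsilon=10^{-80}$ and $r=140$, which covers the $4.51\%$ error rate of the Micius data. Formula \eqref{eq:old} gives $380$ bits. The present paper gives $1187$ bits with $\eta=0$ and $1276$ bits with $\eta=10^{-6}$. In either case no protocol gives more than $1490$ bits.

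The saving in the security term has the following explanation. An undetected error that changes key bits contributes its probability to the trace distance. An undetected error that changes only phases contributes the square root of its probability. The protocol below measures the key in a random stabilizer basis. For an $\ell$ bit key, this makes errors of the second kind rarer by a factor of about $2^{\ell}$, so the square root becomes harmless.

The saving in the entropy term comes from degeneracy. Parities of $\sigma_2$ measurements respond to bit flips and phase flips alike, so about $nh(2\delta)$ of them locate both kinds of error. At first sight $2r$ further bits are needed to tell which is which. However, once $\sigma_2$ has been measured on a single position, a bit flip and a phase flip there have the same effect. The protocol chooses its parities so that locating an error nearly always measures its position as a by-product.

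\subsection{Related work}

Random parities were used for entanglement purification in \cite{bdsw} and for verifying entanglement in \cite{lochau,barnum}. Ambainis and Gottesman \cite{ag} reached the quantum Hamming bound for worst case errors with adaptive parities. Ostrev \cite{ostrev} obtained the explicit composable bound \eqref{eq:old}, and his paper is the closest to the present one. He later gave finite block length refinements of the hashing bound \cite{ostrev2}, and Rigas \cite{rigas} revisited the protocol with a view to efficient computation. The general bounds of \cite{ag,ostrev,ostrev2} pay for identifying the entire error. Announcing part of one hash value and keeping the rest as key has a classical counterpart, analysed in \cite{twt}.

For independent identically distributed errors and infinite block size, two-way protocols are known to beat hashing \cite{vv,hdm,wmuk,ajss}. The mechanism behind the second saving is taken from Vollbrecht and Verstraete \cite{vv} and Hostens, Dehaene and De Moor \cite{hdm}: learn block parities by hashing, then bisect the odd blocks by direct measurement. Bisection is also familiar from information reconciliation \cite{cascade}, and hashing with a variable stopping time from rateless source coding \cite{feder}. The present paper adds an analysis for worst case errors and coherent attacks at finite $n$, a treatment of security that costs only $\log(1/\epsilon)$, and the nearly matching upper bound. No record is claimed for the limit $n\to\infty$ at fixed $\delta$. In that limit sampling is free, and the rate formula of \cite{wmuk} can exceed the lower bounds proved here.

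The upper bound adapts the privacy test of \cite{hhho,wtb}. Its term $-\log(1/\epsilon)$ comes from using security on separable inputs in addition to security on the honest input. For the larger class of PPT operations, Barber and Pirandola \cite{bp} recently showed that two kinds of Pauli error of total probability $p<1/2$ allow the asymptotic distillation rate $1-h(p)$.

\subsection{Structure of the paper}

Section \ref{sec:prelim} fixes definitions and proves lemmas about Pauli measurements and parity queries. Section \ref{sec:protocol} describes the protocol and proves that it is secure and robust. Section \ref{sec:comparison} evaluates its key length and compares it with \eqref{eq:old} and with an upper bound for all protocols. Section \ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

The first two subsections contain standard material. The third develops the classical search procedure on which the protocol is built.

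\subsection{Security and robustness}

A protocol consists of finitely many rounds of local operations and authenticated public messages, with no secret shared in advance. At the end, either both parties abort, or Alice outputs $w\in\F_2^\ell$ and Bob outputs $w'\in\F_2^\ell$. For an input $\rho_{ABE}$, let $\tau_{cww'}$ be Eve's sub-normalized state when the transcript is $c$ and the outputs are $w,w'$. Put $\tau_c=\sum_{w,w'}\tau_{cww'}$. The criterion of \cite{renner} and \cite[Definition 1]{ostrev} then reads as follows.

\begin{definition}\label{def:security}
A protocol is $\epsilon$ secure if every input satisfies
\begin{equation}\label{eq:security}
\frac12\sum_{c,w,w'}\left\|\tau_{cww'}-\ind{w=w'}2^{-\ell}\tau_c\right\|_1\le\epsilon .
\end{equation}
\end{definition}

\begin{definition}
A protocol is $(r,\eta)$ robust if it accepts with probability at least $1-\eta$ whenever $\rho_{AB}$ is supported on the span of the Bell states with at most $r$ bit flips and at most $r$ phase flips.
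\end{definition}

\subsection{Pauli measurements and the Bell basis}

For $g=(\alpha,\beta)\in\F_2^{2n}$, let $P_g$ be the tensor product whose $i$-th factor is $I,\sigma_1,\sigma_3,\sigma_2$ when $(\alpha_i,\beta_i)$ is $(0,0),(1,0),(0,1),(1,1)$ respectively. Then $P_gP_f$ is proportional to $P_{g+f}$, and $P_gP_f=(-1)^{\langle g,f\rangle}P_fP_g$, where
\[
\langle(\alpha,\beta),(\alpha',\beta')\rangle=\alpha\cdot\beta'+\beta\cdot\alpha' .
\]
The symbol $\perp$ refers to this form. A subspace $G$ is isotropic if $G\subseteq G^\perp$.

Let $\ket\psi=2^{-n/2}\sum_z\ket{zz}$. The Bell basis consists of the vectors $\ket{\psi_e}=(I\otimes P_e)\ket\psi$. With $|\cdot|$ denoting Hamming weight, put
\[
\Pi(Y)=\sum_{e\in Y}\proj{\psi_e},\qquad S=\{(\alpha,\beta):|\alpha|\le r,\ |\beta|\le r\}.
\]
From $(M^T\otimes I)\ket\psi=(I\otimes M)\ket\psi$ it follows that
\begin{equation}\label{eq:eigen}
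(P_g^T\otimes P_g)\ket{\psi_e}=(-1)^{\langle g,e\rangle}\ket{\psi_e}.
\end{equation}
To \emph{measure $g$} means that Alice measures $P_g^T$ and Bob measures $P_g$, each recording the eigenvalue $(-1)^z$ as a bit $z$. To \emph{query $g$} means to measure it and announce both bits. Their sum is the \emph{answer}.

\begin{lemma}\label{lem:bell}
Let $g_1,\dots,g_n$ be a basis of an isotropic subspace, and let $G_m$ be the span of $g_1,\dots,g_m$. Let $\ket{\phi_z}$, $z\in\F_2^n$, be an orthonormal basis with $P_{g_j}\ket{\phi_z}=(-1)^{z_j}\ket{\phi_z}$. Fix $\hat e\in\F_2^{2n}$. For $s\in\F_2^{n-\ell}$ and $w,w'\in\F_2^\ell$, put
\[
\ket{s,w,w'}=\overline{\ket{\phi_{sw}}}\otimes P_{\hat e}\ket{\phi_{sw'}},\qquad
\ket{\Phi_s}=2^{-\ell/2}\sum_w\ket{s,w,w},
\]
where the bar is complex conjugation. Then
\begin{align}
\sum_{s,w,w'}\proj{s,w,w'}&=\Pi(\hat e+G_{n-\ell}^\perp),\label{eq:b1}\\
\sum_{s,w}\proj{s,w,w}&=\Pi(\hat e+G_n^\perp),\label{eq:b2}\\
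\sum_s\proj{\Phi_s}&=\Pi(\hat e+G_{n-\ell}).\label{eq:b3}
\end{align}
\end{lemma}

\begin{proof}
The orthonormal basis $\overline{\ket{\phi_z}}\otimes P_{\hat e}\ket{\phi_{z'}}$ diagonalizes $P_{g_j}^T\otimes P_{g_j}$, with eigenvalues $(-1)^{z_j+z'_j+\langle g_j,\hat e\rangle}$. By \eqref{eq:eigen}, both sides of \eqref{eq:b1} therefore project on the subspace where the eigenvalue is $(-1)^{\langle g_j,\hat e\rangle}$ for all $j\le n-\ell$. The same argument with $j\le n$ gives \eqref{eq:b2}.

Next, put $Q_s=\sum_w\proj{\phi_{sw}}$. Since $\ket\psi=2^{-n/2}\sum_z\overline{\ket{\phi_z}}\otimes\ket{\phi_z}$, the orthonormal vectors $\ket{\Phi_s}$ are proportional to $(I\otimes P_{\hat e}Q_s)\ket\psi$. The $Q_s$ span the same space of operators as the $P_g$ with $g\in G_{n-\ell}$. This gives \eqref{eq:b3}.
\end{proof}

A \emph{random completion} of a basis $g_1,\dots,g_d$ of an isotropic subspace $G$ is obtained by choosing $g_j$ uniformly from $G_{j-1}^\perp\setminus G_{j-1}$ for $j=d+1,\dots,n$. It acts as a two-universal hash on the cosets of $G$:

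\begin{lemma}\label{lem:universal}
For all $f\notin G$ and $d\le m\le n$, a random completion satisfies $\Pr(f\in G_m^\perp)\le2^{d-m}$.
\end{lemma}

\begin{proof}
The probability is zero unless $f\in G^\perp$. The symplectic group of $G^\perp/G$ is transitive on nonzero vectors and preserves the distribution of $G_m^\perp/G$. All $f\in G^\perp\setminus G$ therefore have the same probability, namely $(2^{2n-m-d}-1)/(2^{2n-2d}-1)\le2^{d-m}$.
\end{proof}

\subsection{Locating errors by parity queries}\label{sec:plans}

In this subsection, $a\in\F_2^n$ is an unknown string, and one may ask for the parity $ba$ for any row vector $b$. Later, $a$ will be the sum of the bit flip and phase flip patterns.

\begin{definition}
A \emph{plan} is a finite rooted tree in which each node $\nu$ carries a nonempty set $X_\nu\subseteq\F_2^n$. The root carries $\F_2^n$. Each internal node $\nu$ also carries a matrix $L_\nu$. It has one child $\nu_u$ for each $u\in L_\nu X_\nu$, with set $\{a\in X_\nu:L_\nu a=u\}$. An internal node is marked either \emph{direct}, in which case $L_\nu$ is a single row, or \emph{hashed}. The plan has $K$ \emph{rounds} if every path from the root contains at most $K$ hashed nodes.
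\end{definition}

Call position $i$ \emph{pinned} at a leaf $\nu$ if $a_i=1$ for all $a\in X_\nu$ and the $i$-th unit vector is in the span of the rows of the direct nodes above $\nu$. Let $J_\nu$ be the set of pinned positions. For $y>0$, define
\begin{equation}\label{eq:value}
\val_y(\nu)=\begin{cases}
2^{-|J_\nu|}\sum_{a\in X_\nu}(2y)^{|a|}&\text{if $\nu$ is a leaf,}\\
2\max_u\val_y(\nu_u)&\text{if $\nu$ is direct,}\\
\sum_u\val_y(\nu_u)&\text{if $\nu$ is hashed.}
\end{cases}
\end{equation}
The value $\val_y(\T)$ of a plan $\T$ is the value of its root.

Given $y$ and $\eta\in(0,1)$, a plan with $K$ rounds is \emph{executed} by walking down from the root.
\begin{enumerate}
\item At a direct node $\nu$, ask for $L_\nu a$ and move to the corresponding child. Abort if there is no such child.
\item At a hashed node $\nu$, give the child $\nu_u$ the deadline
\[
D_u=\left\lceil\log\frac{K\val_y(\nu)}{\eta\val_y(\nu_u)}\right\rceil .
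\]
For $i=1,2,\dots$, draw a uniformly random row $b_i$ and ask for $b_iL_\nu a$. If some child has $D_u=i$ and $b_ju=b_jL_\nu a$ for all $j\le i$, move to the first such child. Abort if all deadlines pass.
\end{enumerate}
Put $\lambda=K\log(2K/\eta)$. For $K=0$, put $\lambda=\eta=0$.

\begin{lemma}\label{lem:execution}
For every $a$, the following hold.
\begin{enumerate}
\item If an execution reaches a leaf $\nu$ after $q$ queries, then $2^q\val_y(\nu)\le2^\lambda\val_y(\T)$. This holds whether or not $a\in X_\nu$.
\item With probability at least $1-\eta$, the execution reaches the leaf $\nu$ with $a\in X_\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Follow the quantity $2^{\text{queries so far}}\val_y(\text{current node})$. A direct node does not increase it, and a hashed node multiplies it by at most $2K/\eta$. This proves the first part.

For the second part, suppose that the current node has $a\in X_\nu$. A direct node leads to the correct child. At a hashed node, the correct child passes the test at its deadline. A child with $u\ne L_\nu a$ passes with probability $2^{-D_u}$, and $\sum_u2^{-D_u}\le\eta/K$. A union bound over the rounds completes the proof.
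\end{proof}

The plan consisting of a single leaf has value $(1+2y)^n$, which is about $\exp(2ny)$ for small $y$. The next lemma nearly halves this exponent.

\begin{lemma}\label{lem:plan}
For all integers $1\le K\le k$, there is a plan $\T$ with $K$ rounds such that, for all $y>0$,
\[
\ln\val_y(\T)\le2^k\left\lceil\frac{n}{2^k-1}\right\rceil\left(y+(2^{k-K+2}+5K)y^2\right).
\]
\end{lemma}

\begin{proof}
At each node $\nu$ below the root, the positions will be partitioned into blocks, and $X_\nu$ will consist of the strings with a prescribed parity on each block. There are three kinds of block.
\begin{itemize}
\item A \emph{single} is one position, of either parity.
\item An \emph{even cell of level $j$} has even parity and at most $2^j$ positions, possibly none.
\item An \emph{odd cell of level $j$} has odd parity, and its positions occupy some of $2^j$ ordered slots. In addition, either the last slot is empty, or the indicator vector of the cell is in the span of the direct rows above $\nu$.
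\end{itemize}
The only slot of an odd cell of level $0$ cannot be empty. Its position is therefore pinned at every leaf below $\nu$.

To \emph{bisect} an odd cell of level $j+1$, use a direct node that asks for the parity of its first $2^j$ slots. The result is one even and one odd cell of level $j$. Indeed, if the first half is odd, its indicator has just been queried. If the second half is odd, it inherits whichever of the two additional properties the whole cell had.

Now build the plan. Put $j_0=k-K+1$. Cut the positions into $\lceil n/(2^k-1)\rceil$ sets of size at most $2^k-1$. The root is a hashed node whose matrix computes the parities of these sets. Each set thereby becomes an even or an odd cell of level $k$, with the last slot left empty. Bisect odd cells until all have level $0$.

Then repeat the following for $j=k-1,\dots,j_0$. Cut every even cell of level $j+1$ into two sets of size at most $2^j-1$ and at most two singles. Use one hashed node for the parities of all these parts, which turns the sets into cells of level $j$. Again bisect odd cells until all have level $0$. The resulting plan has $K$ rounds. At its leaves, all even cells have level at most $j_0$.

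Next, bound the value. Give a single at position $i$ the weight $(2y)^{a_i}$. Give even and odd cells of level $j$ the weights $\Ev_j$ and $\Od_j$, where
\begin{align}
\Ev_j&=\sum_{i\text{ even}}\binom{2^j}{i}(2y)^i&&(j\le j_0),\label{eq:r1}\\
\Ev_{j+1}&=(\Ev_j^2+\Od_j^2)(1+4y^2)+8y\Ev_j\Od_j&&(j\ge j_0),\label{eq:r2}\\
\Od_0&=y,\qquad\Od_{j+1}=2\Ev_j\Od_j&&(j\ge0).\label{eq:r3}
\end{align}
By induction from the leaves, the value of each node below the root is at most the product of the weights of its blocks. At a leaf, the sum in \eqref{eq:value} factors over the blocks, and the claim follows from \eqref{eq:r1} and the fact that the odd cells are pinned. At a direct node it follows from \eqref{eq:r3}. At a hashed node, the sum over children of the products of weights factors over the cells being cut. Each factor is at most \eqref{eq:r2}, which is the total weight of the parity assignments with even sum to two cells and two singles. Summing in the same way at the root gives
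\[
\val_y(\T)\le Z_k^{\lceil n/(2^k-1)\rceil},\qquad\text{where }Z_j=\Ev_j+\Od_j .
\]

It remains to estimate $Z_k$. Both \eqref{eq:r1} and \eqref{eq:r2} give $\Ev_{j+1}\ge\Ev_j^2$, so $\Od_j\le2^jy\Ev_j$ by induction. Also $\Ev_{j_0}\le\cosh(2^{j_0+1}y)\le\exp(2^{2j_0+1}y^2)$. Hence
\[
2^{-j_0}\ln Z_{j_0}\le y+2^{j_0+1}y^2 .
\]
For $j\ge j_0\ge1$,
\[
Z_{j+1}=Z_j^2+4y^2(\Ev_j^2+\Od_j^2)+8y\Ev_j\Od_j\le Z_j^2\left(1+4y^2+2^{j+3}y^2\right),
\]
and so $2^{-j-1}\ln Z_{j+1}\le2^{-j}\ln Z_j+5y^2$. Summing over $j=j_0,\dots,k-1$ proves the lemma.
\end{proof}

At moderate error rates, it is useful to evaluate a small case more precisely.

\begin{lemma}\label{lem:triples}
There is a plan $\T$ with one round such that, for all $y>0$,
\[
\val_y(\T)\le(1+2y)^n\left(1-\frac{2y(1-2y)}{(1+2y)^2}\right)^{\lfloor n/3\rfloor}.
\]
\end{lemma}

\begin{proof}
Apply the preceding construction with $k=2$ and $K=1$ to $\lfloor n/3\rfloor$ disjoint triples. Each remaining position is left alone and contributes a factor $1+2y$. An even triple is never cut, so it may be given its exact weight $1+12y^2$. An odd triple has weight $\Od_2=4y(1+4y^2)$. These two weights sum to $(1+2y)^3-2y(1-4y^2)$.
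\end{proof}

\section{The protocol and its security}\label{sec:protocol}

The protocol is specified by $n$, $r$, a plan $\T$ with $K$ rounds, the parameter $\eta$ of its execution, a number $x\in(0,1]$, and the key length $\ell$. Put
\begin{equation}\label{eq:H}
y=\frac{x}{1+x^2},\qquad H=n-\log\left(x^{-2r}(1+x^2)^n\val_y(\T)\right)-\lambda ,
\end{equation}
and assume $1\le\ell\le H$. All random choices are made in public at the time they are needed.

\begin{enumerate}
\item Each party obtains $n$ qubits from Eve and confirms their arrival.
\item Alice and Bob execute $\T$. Whenever the execution asks for a parity $ba$, they query $(b,b)\in\F_2^{2n}$ and supply the answer. If the execution aborts, so do they. Otherwise, let $\nu$ be the leaf reached, let $G$ be the span of the queried vectors, and let $d=\dim G$. Note that $G$ is isotropic.
\item Call $(\alpha,\beta)\in S$ a \emph{candidate} if $\alpha+\beta\in X_\nu$. By a fixed rule, they form a list $\mathcal C$ with one candidate from each coset of $G$ that contains a candidate. They abort if $\mathcal C$ is empty. Otherwise $d\le n-\ell$, by Proposition \ref{prop:list} below.
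\item By a fixed rule, they select a basis $g_1,\dots,g_d$ of $G$ among the queried vectors. They draw a random completion $g_1,\dots,g_n$.
\item They measure $g_{d+1},\dots,g_n$. Alice and Bob now hold outcome strings $z^A,z^B\in\F_2^n$ for $g_1,\dots,g_n$. They announce the first $n-\ell$ bits of each.
\item They look for the first $\hat e\in\mathcal C$ with $\langle g_j,\hat e\rangle=z^A_j+z^B_j$ for all $j\le n-\ell$. They abort if there is none.
\item Alice outputs $(z^A_j)_{j>n-\ell}$, and Bob outputs $(z^B_j+\langle g_j,\hat e\rangle)_{j>n-\ell}$.
\end{enumerate}

\begin{theorem}\label{thm:main}
For $1\le\ell\le H$, the protocol is $2^{\ell-H}+2^{(1-H)/2}$ secure. On any input $\rho_{AB}$, it accepts with probability at least $(1-\eta)\Tr(\Pi(S)\rho_{AB})$.

If $\T$ is the single leaf plan, then the acceptance probability lies between $\Tr(\Pi(S)\rho_{AB})$ and $\Tr(\Pi(S)\rho_{AB})+2^{\ell-H}$.
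\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}

The proof compares the protocol with a classical process. In the \emph{run on $e$}, where $e\in\F_2^{2n}$, steps 2 to 6 are carried out with every query $g$ answered by $\langle g,e\rangle$. The queries include $g_{d+1},\dots,g_{n-\ell}$ in step 5. Write $\Pr_e$ for probabilities in this run. If $e=(\alpha,\beta)$, then $\langle(b,b),e\rangle=b(\alpha+\beta)$, so step 2 executes $\T$ on $a=\alpha+\beta$.

In the quantum protocol, the observables of each party commute. Those of step 2 multiply according to $P_{(b,b)}P_{(b',b')}=P_{(b+b',b+b')}$, so each party's outcomes there are linear in $b$. Every sequence of answers that can occur in the protocol therefore also occurs in the run on some $e$.

Begin with the length of the list.

\begin{proposition}\label{prop:list}
Whenever step 3 is reached, $2^d|\mathcal C|\le2^{n-H}$.
\end{proposition}

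\begin{proof}
At a pinned position $i$, a candidate has $(\alpha_i,\beta_i)\in\{(1,0),(0,1)\}$. The vector that equals $(1,1)$ at $i$ and vanishes elsewhere lies in $G$. Adding it exchanges the two possibilities, and changes neither $\alpha+\beta$ nor $|\alpha|+|\beta|$. Every coset represented in $\mathcal C$ thus contains a vector with
\[
\alpha+\beta\in X_\nu,\qquad\beta_i=0\text{ for all }i\in J_\nu,\qquad|\alpha|+|\beta|\le2r .
\]
Since $x\le1$, the number of such vectors is at most the sum of $x^{|\alpha|+|\beta|-2r}$ over the vectors that satisfy the first two conditions. Fix $a=\alpha+\beta$. A position contributes the factor $1+x^2$ if $a_i=0$, the factor $x$ if it is pinned, and the factor $2x$ otherwise. Hence
\[
|\mathcal C|\le x^{-2r}2^{-|J_\nu|}\sum_{a\in X_\nu}(1+x^2)^{n-|a|}(2x)^{|a|}=x^{-2r}(1+x^2)^n\val_y(\nu).
\]
The dimension $d$ is at most the number of queries in step 2. Now apply the first part of Lemma \ref{lem:execution}.
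\end{proof}

Next, bound the probability of accepting with a wrong coset.

\begin{proposition}\label{prop:collision}
For every $e\in\F_2^{2n}$ and $m\in\{n-\ell,n\}$,
\[
\Pr\nolimits_e\left(\text{accept, and }e+\hat e\in G_m^\perp\setminus G\right)\le2^{n-m-H}.
\]
\end{proposition}

\begin{proof}
Condition on the run up to step 3. The event requires some $e'\in\mathcal C$ with $e+e'\in G_m^\perp\setminus G$. By Lemma \ref{lem:universal} and the union bound, this has probability at most $|\mathcal C|2^{d-m}$. Apply Proposition \ref{prop:list}.
\end{proof}

Now pass to quantum inputs. Giving Eve a purification cannot decrease the left side of \eqref{eq:security}. So take a pure input $\ket\chi_{ABE}$, and put $\rho_e=\bra{\psi_e}\rho_{AB}\ket{\psi_e}$.

\begin{proposition}\label{prop:output}
The protocol accepts with probability $\sum_e\rho_e\Pr_e(\text{accept})$. Moreover, there are vectors $\xi_{cww'}$ with $\tau_{cww'}=\xi_{cww'}\xi_{cww'}^\dagger$ such that, for $\zeta_c=2^{-\ell}\sum_w\xi_{cww}$,
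\[
\mu_1:=\sum_c\sum_{w\ne w'}\|\xi_{cww'}\|^2\le2^{\ell-H},\qquad
\mu_2:=\sum_{c,w}\|\xi_{cww}-\zeta_c\|^2\le2^{-H}.
\]
\end{proposition}

\begin{proof}
A \emph{record} $t$ lists the random choices and the answers in an accepting classical run. It determines $G$, $g_1,\dots,g_n$ and $\hat e$. Let $p_t$ be the product of the conditional probabilities of its random choices. The queried vectors span $G_{n-\ell}$, and their answers agree with $\hat e$. The run on $e$ therefore produces $t$ with probability $p_t\ind{e+\hat e\in G_{n-\ell}^\perp}$. It follows that, for any choice of sets $Y_t\subseteq G_{n-\ell}^\perp$,
\begin{equation}\label{eq:classical}
\sum_tp_t\Tr\left(\Pi(\hat e+Y_t)\rho_{AB}\right)=\sum_e\rho_e\Pr\nolimits_e(\text{accept, and }e+\hat e\in Y_t).
\end{equation}

An accepting transcript of the protocol is equivalent to a pair $c=(t,s)$, where $s$ consists of the first $n-\ell$ bits of $z^A$. Suppose the transcript is $c$ and the outputs are $w,w'$. Then $z^A=(s,w)$ and $z^B_j=(s,w')_j+\langle g_j,\hat e\rangle$ for all $j$. The product of the measurement projections applied is therefore $\proj{s,w,w'}$, in the notation of Lemma \ref{lem:bell}. So one can take
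\[
\xi_{cww'}=\sqrt{p_t}\,(\bra{s,w,w'}\otimes I_E)\ket\chi,\qquad\text{and then}\qquad
2^{\ell/2}\zeta_c=\sqrt{p_t}\,(\bra{\Phi_s}\otimes I_E)\ket\chi .
\]

By \eqref{eq:b1}, the acceptance probability is \eqref{eq:classical} with $Y_t=G_{n-\ell}^\perp$. By \eqref{eq:b1} and \eqref{eq:b2}, $\mu_1$ is \eqref{eq:classical} with $Y_t=G_{n-\ell}^\perp\setminus G_n^\perp$. Finally,
\[
\sum_w\|\xi_{cww}-\zeta_c\|^2=\sum_w\|\xi_{cww}\|^2-2^\ell\|\zeta_c\|^2 ,
\]
so by \eqref{eq:b2} and \eqref{eq:b3}, $\mu_2$ is \eqref{eq:classical} with $Y_t=G_n^\perp\setminus G_{n-\ell}$. The last two choices of $Y_t$ are disjoint from $G$. Apply Proposition \ref{prop:collision}, with $m=n-\ell$ for $\mu_1$ and with $m=n$ for $\mu_2$.
\end{proof}

Only the smaller of these two bounds enters the security level through a square root:

\begin{proposition}\label{prop:distance}
The left side of \eqref{eq:security} is at most $\mu_1+\sqrt{2\mu_2}$.
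\end{proposition}

\begin{proof}
The terms with $w\ne w'$ contribute $\mu_1/2$. In the other terms, replace $\tau_c$ by $\sum_{w'}\tau_{cw'w'}$, at a total cost of at most $\mu_1/2$. Use the triangle inequality and $\|uu^\dagger-vv^\dagger\|_1\le\|u-v\|(\|u\|+\|v\|)$ to bound what remains by
\[
\frac{2^{-\ell}}{2}\sum_{c,w,w'}\|\tau_{cww}-\tau_{cw'w'}\|_1
\le2^{-\ell}\sum_{c,w,w'}\|\xi_{cww}-\xi_{cw'w'}\|\,\|\xi_{cww}\| .
\]
Now $2^{-\ell}\sum_{c,w,w'}\|\xi_{cww}-\xi_{cw'w'}\|^2=2\mu_2$ and $2^{-\ell}\sum_{c,w,w'}\|\xi_{cww}\|^2\le1$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

Propositions \ref{prop:output} and \ref{prop:distance} give the security claim. For the acceptance claim, take $e=(\alpha,\beta)\in S$. By Lemma \ref{lem:execution}, the run on $e$ reaches the leaf containing $\alpha+\beta$ with probability at least $1-\eta$. In that case $\mathcal C$ contains an element of $e+G$. This element passes the test of step 6, because $G\subseteq G_{n-\ell}^\perp$. Thus $\Pr_e(\text{accept})\ge1-\eta$, and Proposition \ref{prop:output} gives the lower bound.

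For the single leaf plan, $\eta=0$, $G=\{0\}$ and $\mathcal C=S$. If $e\notin S$, then acceptance implies $e+\hat e\in G_{n-\ell}^\perp\setminus G$. By Proposition \ref{prop:collision}, this has probability at most $2^{\ell-H}$. Theorem \ref{thm:main} is proved.

\section{Comparison with previous work and with the optimum}\label{sec:comparison}

Subsection \ref{sec:lower} turns Theorem \ref{thm:main} into explicit key lengths. Subsection \ref{sec:upper} bounds the key length of every protocol.

\subsection{Key length of the present protocols}\label{sec:lower}

\begin{corollary}\label{cor:lengths}
There is an absolute constant $C$ with the following property. Take $1\le r\le n/4$ and $\epsilon,\eta\in(0,1)$, and let $H_0$ be any of
\begin{enumerate}
\item[(a)] $n-2nh(\delta)$,
\item[(b)] $n-2nh(\delta)+\lfloor n/3\rfloor\log\dfrac1{1-2\delta(1-\delta)(1-2\delta)^2}-\log(2/\eta)$,
\item[(c)] $n-nh(2\delta)-C(1+r\sqrt\delta)-\log(2/\eta)$,
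\item[(d)] $n-nh(2\delta)-C(1+Kr\delta)-K\log(2K/\eta)$, where $K=\lceil\log(1/\delta)\rceil$.
\end{enumerate}
If $H_0\ge2\log(1/\epsilon)+3$, then there is an $\epsilon$ secure and $(r,\eta)$ robust protocol with key length
\[
\ell=\lfloor H_0-\log(1/\epsilon)-1\rfloor .
\]
In case (a), the protocol is $(r,0)$ robust, and on every input its acceptance probability is within $\epsilon/2$ of $\Tr(\Pi(S)\rho_{AB})$.
\end{corollary}

\begin{proof}
It suffices to choose $\T$ and $x$ so that $H\ge H_0$. Both $2^{\ell-H}$ and $2^{(1-H)/2}$ are then at most $\epsilon/2$.

For (a) and (b), take $x=\delta/(1-\delta)$. Then
\[
x^{-2r}(1+x^2)^n(1+2y)^n=x^{-2r}(1+x)^{2n}=2^{2nh(\delta)},\qquad
\frac{2y(1-2y)}{(1+2y)^2}=2\delta(1-\delta)(1-2\delta)^2 .
\]
Use the single leaf plan for (a) and Lemma \ref{lem:triples} for (b).

For (c) and (d), take $x=2\delta$ and use Lemma \ref{lem:plan} with $2^k\le2/\delta$. The number $m=2^k\lceil n/(2^k-1)\rceil$ satisfies $m\le n+2^{1-k}n+2^k\le4n$, so $mx\le nx+2^{2-k}r+4$. From $-(1-x)\ln(1-x)\ge x-x^2$ it follows that $2r\ln(1/x)+nx\le nh(2\delta)\ln2+nx^2$. Since $y\le x$ and $nx^2=4r\delta$,
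\[
\ln\left(x^{-2r}(1+x^2)^n\val_y(\T)\right)\le nh(2\delta)\ln2+8r\delta+2^{2-k}r+4+16(2^{k-K+2}+5K)r\delta .
\]
Take $K=1$ and $k=\lceil\frac12\log(1/\delta)\rceil$ for (c). Take $K=k=\lceil\log(1/\delta)\rceil$ for (d).
\end{proof}

If \eqref{eq:old} is positive, then $n-2nh(\delta)>4\log(1/\epsilon)+10$, so case (a) applies. It keeps both conclusions of \cite[Theorem 2]{ostrev} and lengthens the key by at least $3\log(1/\epsilon)+8$ bits. Case (b) keeps convergence of the form $cn^{-1}$ for fixed $\delta,\epsilon,\eta$, and its limiting rate is strictly above $1-2h(\delta)$. In cases (b) to (d), only the lower bound on the acceptance probability is asserted. The two key lengths in the introduction come from (a) and (b), which give $H_0\approx1454.05$ and $H_0\approx1543.5$.

\subsection{Key length of arbitrary protocols}\label{sec:upper}

Two known inequalities are needed. The Powers--St{\o}rmer inequality \cite{ps} states that positive semidefinite $X,Y$ satisfy
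\begin{equation}\label{eq:ps}
2\Tr(\sqrt X\sqrt Y)\ge\Tr X+\Tr Y-\|X-Y\|_1 .
\end{equation}
By \cite[Chapter 10, Lemma 7]{ms}, for integers $0<j<m$,
\begin{equation}\label{eq:binomial}
\binom mj\ge\frac{2^{mh(j/m)}}{\sqrt{8j(1-j/m)}} .
\end{equation}

\begin{theorem}\label{thm:converse}
Take $1\le r\le n/4$, $\epsilon>0$ and $\eta\ge0$ with $\epsilon+\eta<1$. Every $\epsilon$ secure and $(r,\eta)$ robust protocol with key length $\ell\ge1$ satisfies
\[
\ell\le n-nh(2\delta)-\log(1/\epsilon)+\log r+5+2\log\frac1{1-\epsilon-\eta} .
\]
\end{theorem}

\begin{proof}
Since the operations are local and the messages public, the POVM element for transcript $c$ and outputs $w,w'$ has the form $F_{cww'}=A_{cw}\otimes B_{cw'}$.

First, consider a pure product input $\ket\phi=\ket{\phi_A}\otimes\ket{\phi_B}$. Put $p_{cww'}=\bra\phi F_{cww'}\ket\phi$, $p_c=\sum_{w,w'}p_{cww'}$ and $q=\sum_cp_c$. For fixed $c$, the number $p_{cww'}$ is a function of $w$ times a function of $w'$. The Cauchy--Schwarz inequality gives
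\begin{equation}\label{eq:cs}
\sum_w\sqrt{p_{cww}}\le\sqrt{p_c}.
\end{equation}
The real and ideal distributions in \eqref{eq:security} both have total mass $q$, so
\[
q-\epsilon\le\sum_{c,w}\min(p_{cww},2^{-\ell}p_c)\le\sum_{c,w}\sqrt{2^{-\ell}p_cp_{cww}}\le2^{-\ell/2}q .
\]
Hence $q\le\epsilon/(1-2^{-1/2})\le4\epsilon$.

Next, choose an input that must be accepted. For $I\subseteq\{1,\dots,n\}$, let $\Lambda_I$ consist of the $(\alpha,\beta)$ with $\alpha$ supported in $I$ and $\beta$ supported outside $I$. The state $\omega=2^{-n}\Pi(\Lambda_I)$ is separable: on each pair it is the equal mixture either of $\ket{++}$ and $\ket{--}$, or of $\ket{00}$ and $\ket{11}$. If $\alpha,\beta$ have weight $r$ and disjoint supports, then $(\alpha,\beta)\in\Lambda_I$ for a fraction $4^{-r}$ of the sets $I$. By averaging and \eqref{eq:binomial}, some $I$ has
\[
M:=|S\cap\Lambda_I|\ge\binom n{2r}\binom{2r}r4^{-r}\ge\frac{2^{nh(2\delta)}}{8r}.
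\]
Fix this $I$ and put $\rho=\Pi(S\cap\Lambda_I)/M$. Then $\rho\le2^n\omega/M$, and the protocol accepts $\rho$ with probability $p\ge1-\eta$.

Give Eve the canonical purification of $\rho$. Up to a transposition, which does not affect \eqref{eq:security}, her states are $\tau_{cww'}=\sqrt\rho F_{cww'}\sqrt\rho$. By the polar decomposition, there are unitaries $U_{cw}$ with $U_{cw}\sqrt{F_{cww}}\sqrt\rho=\sqrt{\tau_{cww}}$. Define
\[
R_c=\sum_wU_{cw}\sqrt{F_{cww}},\qquad\Gamma=\sum_cR_c^\dagger R_c\ge0 .
\]
For a pure product state, \eqref{eq:cs} gives $\|R_c\ket\phi\|\le\sqrt{p_c}$, so $\bra\phi\Gamma\ket\phi\le q\le4\epsilon$. Therefore
\begin{equation}\label{eq:gamma}
\Tr(\Gamma\rho)\le\frac{2^n}M\Tr(\Gamma\omega)\le32r\epsilon\,2^{n-nh(2\delta)}.
\end{equation}

On the other hand, apply \eqref{eq:ps} to every term of \eqref{eq:security}, and then use the Cauchy--Schwarz inequality:
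\[
p-\epsilon\le2^{-\ell/2}\sum_{c,w}\Tr(\sqrt{\tau_{cww}}\sqrt{\tau_c})
=2^{-\ell/2}\sum_c\Tr(R_c\sqrt\rho\sqrt{\tau_c})
\le2^{-\ell/2}\sqrt{p\Tr(\Gamma\rho)} .
\]
Since $1-\eta\le p\le1$, this gives $2^\ell(1-\epsilon-\eta)^2\le\Tr(\Gamma\rho)$. Combine with \eqref{eq:gamma} and take logarithms.
\end{proof}

Let $\ell^*\ge0$ be the largest key length of an $\epsilon$ secure and $(r,\eta)$ robust protocol on $n$ pairs.

\begin{corollary}\label{cor:optimum}
Suppose that $1\le r\le n/4$, $0<\eta\le1/4$ and $2\le\log(1/\epsilon)\le(n-nh(2\delta))/3$. With $K=\lceil\log(1/\delta)\rceil$ and an absolute implied constant,
\[
\left|\ell^*-\left(n-nh(2\delta)-\log\frac1\epsilon\right)\right|
=O\left(\log r+\min\left\{r\sqrt\delta+\log\frac1\eta,\ Kr\delta+K\log\frac K\eta\right\}\right).
\]
\end{corollary}

\begin{proof}
Theorem \ref{thm:converse} bounds $\ell^*$ from above. For the lower bound, put $N=n-nh(2\delta)$, and write the larger of the quantities (c) and (d) in Corollary \ref{cor:lengths} as $N-\Delta$. Then $\Delta+1$ is within the stated error term. If $N-\Delta\ge2\log(1/\epsilon)+3$, that corollary gives $\ell^*\ge N-\log(1/\epsilon)-\Delta-2$. Otherwise $N<3\Delta+9$, and $\ell^*\ge0$ suffices.
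\end{proof}

\section{Conclusion and open problems}\label{sec:conclusion}

The present paper has improved both loss terms in the key length of two-universal hashing QKD. Under the conditions of Corollary \ref{cor:optimum} and for fixed $\eta$, the optimal key length is now known to within $O(\log n\log\log n)$ bits when $r\le\sqrt n$. It is known to within $o(r)$ bits whenever $r\to\infty$ and $r/n\to0$.

The first open problem concerns constant error rates. There, the upper and lower bounds on the rate proved above differ by $O(\delta^2\log(1/\delta))$, and the optimum remains undetermined.

Second, the improvement of the entropy term relies on a nonzero probability $\eta$ of aborting on tolerated errors. Can a comparable gain be obtained by a protocol that accepts every tolerated error with certainty?

Third, the practical questions raised in \cite{ostrev} apply here too. The decoders use exhaustive search, and the devices are assumed to be perfect. The measurements are general Pauli measurements rather than those of a CSS code, and for plans other than the single leaf the qubits must be stored during an interactive discussion. It would be useful to know how much of the key length survives when these requirements are relaxed.

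\begin{thebibliography}{99}
\bibitem{ostrev} D.~Ostrev. QKD parameter estimation by two-universal hashing. \emph{Quantum} 7, 894 (2023). arXiv:2109.06709.
\bibitem{yin} J.~Yin et al. Entanglement-based secure quantum cryptography over 1,120 kilometres. \emph{Nature} 582, 501 (2020).
\bibitem{lim} C.~C.-W.~Lim, F.~Xu, J.-W.~Pan and A.~Ekert. Security analysis of quantum key distribution with small block length and its application to quantum space communications. \emph{Phys. Rev. Lett.} 126, 100501 (2021).
\bibitem{bdsw} C.~H.~Bennett, D.~P.~DiVincenzo, J.~A.~Smolin and W.~K.~Wootters. Mixed-state entanglement and quantum error correction. \emph{Phys. Rev. A} 54, 3824 (1996).
\bibitem{lochau} H.-K.~Lo and H.~F.~Chau. Unconditional security of quantum key distribution over arbitrarily long distances. \emph{Science} 283, 2050 (1999).
\bibitem{barnum} H.~Barnum, C.~Cr\'epeau, D.~Gottesman, A.~Smith and A.~Tapp. Authentication of quantum messages. \emph{Proc. FOCS} (2002).
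\bibitem{ag} A.~Ambainis and D.~Gottesman. The minimum distance problem for two-way entanglement purification. \emph{IEEE Trans. Inf. Theory} 52, 748 (2006).
\bibitem{ostrev2} D.~Ostrev. Canonical form and finite blocklength bounds for stabilizer codes. \emph{IEEE Trans. Inf. Theory} (2026). arXiv:2408.15202.
\bibitem{rigas} P.~Rigas. Probability distributions over CSS codes: two-universality, QKD hashing, collision bounds, security. arXiv:2510.02402.
\bibitem{twt} D.~Tupkary, Z.~Wang and E.~Y.-Z.~Tan. Combining error verification and privacy amplification in quantum key distribution. arXiv:2610.10702.
\bibitem{vv} K.~G.~H.~Vollbrecht and F.~Verstraete. Interpolation of recurrence and hashing entanglement distillation protocols. \emph{Phys. Rev. A} 71, 062325 (2005).
\bibitem{hdm} E.~Hostens, J.~Dehaene and B.~De~Moor. Asymptotic adaptive bipartite entanglement-distillation protocol. \emph{Phys. Rev. A} 73, 062337 (2006).
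\bibitem{wmuk} S.~Watanabe, R.~Matsumoto, T.~Uyematsu and Y.~Kawano. Key rate of quantum key distribution with hashed two-way classical communication. \emph{Phys. Rev. A} 76, 032312 (2007).
\bibitem{ajss} D.~Abdelhadi, T.~Jochym-O'Connor, V.~Siddhu and J.~Smolin. Adaptive channel reshaping for improved entanglement distillation. \emph{Phys. Rev. Research} 8, 013018 (2026).
\bibitem{cascade} G.~Brassard and L.~Salvail. Secret-key reconciliation by public discussion. \emph{Proc. EUROCRYPT} (1993).
\bibitem{feder} M.~Feder and N.~Shulman. Source broadcasting with unknown amount of receiver side information. \emph{Proc. IEEE Information Theory Workshop} (2002).
\bibitem{hhho} K.~Horodecki, M.~Horodecki, P.~Horodecki and J.~Oppenheim. General paradigm for distilling classical key from quantum states. \emph{IEEE Trans. Inf. Theory} 55, 1898 (2009).
\bibitem{wtb} M.~M.~Wilde, M.~Tomamichel and M.~Berta. Converse bounds for private communication over quantum channels. \emph{IEEE Trans. Inf. Theory} 63, 1792 (2017).
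\bibitem{bp} M.~Barber and S.~Pirandola. When does a noisy Bell pair attain the Rains bound? arXiv:2611.33317.
\bibitem{renner} R.~Renner. \emph{Security of Quantum Key Distribution}. PhD thesis, ETH Z\"urich (2005).
\bibitem{ps} R.~T.~Powers and E.~St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Commun. Math. Phys.} 16, 1 (1970).
\bibitem{ms} F.~J.~MacWilliams and N.~J.~A.~Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland (1977).
\end{thebibliography}

\end{document}
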